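# Gatherformer: Universal Approximation at Optimal Attention Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are the standard model for sequence data, but the quadratic cost of attention limits their use on long inputs. Efficient variants such as Linformer and Performer approximate all continuous equivariant sequence-to-sequence functions uniformly. They do so with a latent dimension that grows with the sequence length, which cancels their advantage. We determine how much attention uniform approximation requires. Using a simple architecture, the Gatherformer, we show that for $n$ tokens in $\mathbb R^d$ a softmax Transformer of width $O(d)$ with $2\lceil\log_2 n\rceil$ layers is universal, even when each token attends to only a bounded number of fixed positions per layer. Its attention cost $O(nd\log n)$ is optimal among all combinations of fixed sparse masks and low-rank attention. In contrast, Sumformer, Linformer and Performer need cost $\Omega(n^2d)$ at every depth. Finally, for an arbitrary symmetric mask, we show that vertex expansion determines the required product of width and depth up to logarithmic factors.

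## 1 Introduction

The Transformer (Vaswani et al., 2017) underlies most current models for language and many for images, time series and biological sequences. Its attention layer compares every token with every other one. On a sequence of length $n$ this takes order $n^2$ operations, which becomes prohibitive for long inputs.

Two families of architectures reduce this cost. Sparse Transformers let each token attend to a few positions (Child et al., 2019; Beltagy et al., 2020; Zaheer et al., 2020). Low-rank Transformers, such as Linformer (Wang et al., 2020) and Performer (Choromanski et al., 2021), let all tokens communicate through a short summary.

Alberti et al. (2023) introduced the Sumformer and used it to prove that Linformer and Performer are universal in the supremum norm. Their continuous construction needs a summary of dimension $\binom{n+d}{d}-1$. They point out that the resulting models are no longer efficient, and they ask about the trade-off between this dimension and the number of layers. Behind this lies a basic question: *can a Transformer be uniformly universal while its attention, summed over all layers, stays subquadratic?*

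The choice of norm matters. In $L^p$, one can round every token, pack the rounded sequence into one real number, and ignore the thin set of inputs near a rounding threshold. In the supremum norm no input can be ignored. Every continuous encoding of $nd$ coordinates by fewer numbers confuses two distant inputs, so a narrow token cannot always know the whole sequence.

We show that the answer is nevertheless yes. It is enough that, on every input, *most* tokens know the whole sequence.

### 1.1 Summary of contributions

We introduce the *Gatherformer* (Sec. 3), in which each token repeatedly reads the registers of a few fixed positions. We prove that it is universal with registers of size $8d$ and logarithmic depth (Sec. 4.1).

From this we obtain a sparse softmax Transformer that uniformly approximates every continuous sequence-to-sequence function, equivariant or not (Sec. 4.2). It has width $O(d)$, depth $2\lceil\log_2n\rceil$ and $O(1)$ attended positions per token. Its width, depth and masks do not depend on the target or the accuracy. It also reproduces any ReLU network of size $W$ with $O(W)$ parameters plus a polynomial overhead. To our knowledge, this is the first universality theorem in the supremum norm with subquadratic attention cost.

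Next, we prove matching lower bounds using one explicit equivariant target (Sec. 4.3). The optimal attention cost is $\Theta(nd\log n)$, and with a fixed number $L\ge 2$ of layers it is $d\,n^{1+\Theta(1/L)}$. For Sumformer, Linformer and Performer, the summary dimensions of all layers must add up to at least $\lfloor n/2\rfloor d$. No trade-off between latent dimension and depth can therefore make these models subquadratic.

Finally, we treat every symmetric mask (Sec. 4.4). If its vertex expansion is $\alpha$, the least product of width and depth that gives universality is $d/\alpha$, up to a factor $O(\log^4n)$.

### 1.2 Related work

Yun et al. (2020a) proved that Transformers are universal in $L^p$. Sparse versions are due to Yun et al. (2020b), Zaheer et al. (2020) and, for expander masks, Shirzad et al. (2023). These results also use $L^p$, and their depth grows with the accuracy. Kajitsuka and Sato (2024) reduced the number of dense attention layers to one. Cheng et al. (2025) showed that in $L^p$ a sparse Transformer needs only enough attention layers to connect all tokens. Section 4.4 shows that this connectivity criterion fails for narrow Transformers in the supremum norm.

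For uniform approximation, Furuya et al. (2025) obtain a width independent of $n$, using dense attention and a depth that depends on the target. For a single sum-pooling layer, latent dimension $2nd+1$ suffices (Amir et al., 2023), which again gives quadratic cost.

Lower bounds for one pooling layer were proved by Wagstaff et al. (2022) for $d=1$ and by Syed et al. (2026) in higher dimension. Sanford et al. (2024) prove lower bounds for several layers of kernel or masked attention at finite precision. Our lower bounds hold at every depth and with exact real numbers. They combine the Borsuk–Ulam theorem, also used by Wagstaff et al., with cut arguments in the tradition of Valiant (1976) and Abelson (1980).

Our construction draws on several older ideas. Shifted grids, most of which avoid any given point, come from Kolmogorov (1957). Lu et al. (2021) use medians of shifted approximations to obtain uniform bounds for ReLU networks. Bit extraction is due to Bartlett et al. (1998). Repeated majority votes go back to von Neumann (1956) and Pippenger (1985), and our wiring resembles the multibutterfly of Upfal (1992). The routing lemma for general masks adapts arguments of Leighton and Rao (1999), Feige et al. (2008) and Leighton et al. (1994).

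The step we add is to treat the unavoidable failures of continuous rounding as faults, and to correct them while a sequence is merged and then split again.

## 2 Preliminaries

This section fixes the models, defines their cost and states the classical theorems we use.

Throughout, $n\ge2$, $d\ge1$ and $\mathcal X=[0,1]^{n\times d}$. Other compact domains reduce to this one by rescaling and the Tietze extension theorem. The rows of $X$ are $x_1,\dots,x_n$, and $X_B$ is the submatrix with rows in $B\subseteq[n]$. The norm $\|\cdot\|$ is the largest absolute entry. A function is *equivariant* if permuting its input rows permutes its output rows in the same way. All implied constants are absolute.

A *ReLU network* is an acyclic network of ReLU units with affine outputs. Skip connections are allowed, and its *size* is the number of units and connections.

The *median* of $r$ numbers is the $\lceil r/2\rceil$-th smallest. If more than half of the numbers lie in an interval, then so does their median. A ReLU network of size $O(r^2)$ computes it by sorting. Medians of matrices are taken entrywise.

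### 2.1 Transformer

**Definition 2.1 (Masked Attention).** A *mask* is a family of sets $\mathcal N(i)\subseteq[n]$ with $i\in\mathcal N(i)$. A *head* with matrices $W_Q,W_K,W_V\in\mathbb R^{m\times m'}$ maps $Z\in\mathbb R^{n\times m}$ to the matrix with rows

$$
\frac{\sum_{j\in\mathcal N(i)}e^{\langle z_iW_Q,\,z_jW_K\rangle}\,z_jW_V}{\sum_{j\in\mathcal N(i)}e^{\langle z_iW_Q,\,z_jW_K\rangle}}.
$$

An *attention layer* $\mathrm{Att}$ concatenates $H$ heads with a common mask, where $Hm'\le m$, and multiplies the result by a matrix $W_O\in\mathbb R^{Hm'\times m}$.

**Definition 2.2 (Transformer).** A *Transformer* of width $m$ and depth $L$ first embeds token $i$ as $x_iW_{\rm in}+p_i\in\mathbb R^m$, where $p_i$ is a positional encoding. It then applies $L$ blocks

$$
Z\mapsto Z+\mathrm{FC}(Z+\mathrm{Att}(Z))
$$

and a row-wise linear read-out. Each $\mathrm{FC}$ is a ReLU network applied to every row.

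The block is the one used by Alberti et al. (2023). As in their work, the size of $\mathrm{FC}$ may depend on the target and the accuracy.

A class of models is *universal* if for every continuous $f:\mathcal X\to\mathbb R^{n\times d}$ and every $\varepsilon>0$ it contains a model $\mathcal T$ with $\sup_{X\in\mathcal X}\|f(X)-\mathcal T(X)\|<\varepsilon$.

### 2.2 Efficient Transformer

Our lower bounds hold for a class that contains sparse attention, low-rank attention and their hybrids.

**Definition 2.3 (Mixing Network).** A *mixing network* has a width $m$, a depth $L\ge1$, masks $\mathcal N_1,\dots,\mathcal N_L$ and summary dimensions $r_1,\dots,r_L\ge0$. It computes states $z_i^\ell\in\mathbb R^m$ and summaries $\Sigma^\ell\in\mathbb R^{r_\ell}$ by

$$
z_i^0=\psi_{0,i}(x_i),\qquad
\Sigma^\ell=\Phi_\ell(z_1^{\ell-1},\dots,z_n^{\ell-1}),\qquad
z_i^\ell=\psi_{\ell,i}\big((z_j^{\ell-1})_{j\in\mathcal N_\ell(i)},\Sigma^\ell\big).
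$$

Its $i$-th output is $\psi_{L+1,i}(z_i^L)$. All maps are arbitrary continuous functions.

A Transformer is a mixing network with $r_\ell=0$. The following layers use the trivial mask $\mathcal N_\ell(i)=\{i\}$:

- A Sumformer layer $z_i\mapsto\psi(z_i,\sum_j\phi(z_j))$ has $r_\ell$ equal to its latent dimension.
- A Linformer layer with projections $E,F\in\mathbb R^{k\times n}$ has the summary $(EZW_K,FZW_V)$ in each head, so $r_\ell=2kHm'$.
- A Performer layer with a $k$-dimensional feature map $a$ has the summary $a(ZW_K)^\top ZW_V$ in each head, so $r_\ell=kHm'$. Normalization adds $kH$.

A global token can also be placed in the summary, by including its old and its new state.

**Definition 2.4 (Attention Cost).** Let $s_\ell=\max_i|\mathcal N_\ell(i)|$ and $R=\sum_\ell r_\ell$. The *attention cost* is

$$
\mathrm{cost}=n\Big(R+m\sum_{\ell=1}^Ls_\ell\Big).
$$

This counts the real numbers the tokens may read. For Linformer, Performer and masks with rows of equal size, it has the order of the usual operation count for attention scores and weighted sums. It excludes token-wise computation.

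### 2.3 Tools from topology and combinatorics

**Theorem 2.5 (Borsuk–Ulam; see Matoušek, 2003).** If $\zeta:[-1,1]^N\to\mathbb R^\nu$ is continuous and $\nu<N$, then $\zeta(u)=\zeta(-u)$ for some $u$ with $\|u\|=1$.

**Theorem 2.6 (Bourgain, 1985; see Linial et al., 1995).** There is an absolute constant $c>0$ such that every $n$-point metric space $(V,\rho)$ admits a random $1$-Lipschitz function $\varphi:V\to\mathbb R$ with

$$
\mathbb E|\varphi(u)-\varphi(v)|\ge c\,\rho(u,v)/\log n\qquad\text{for all }u,v\in V.
$$

A *$K$-superconcentrator* is a directed acyclic graph with $K$ inputs and $K$ outputs in which, for every $k\le K$, any $k$ inputs are joined to any $k$ outputs by $k$ vertex-disjoint paths.

**Theorem 2.7 (Dolev et al., 1983).** For every fixed depth, the least number of edges of a $K$-superconcentrator is $\omega(K)$.

## 3 Gatherformer

We now define the architecture used in our upper bounds. A Sumformer passes all information through one sum. A Gatherformer keeps it distributed over the tokens.

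**Definition 3.1 (Gatherformer).** An *address table* with $T$ layers and $H$ addresses consists of maps $\Gamma_{t,a}:[n]\to[n]$ for $t\in[T]$ and $a\in[H]$. A *Gatherformer* with this table and register size $w\ge d$ starts from $h_i^0=(x_i,0)\in\mathbb R^w$ and computes

$$
h_i^t=\psi_t\big(i,\;h^{t-1}_{\Gamma_{t,1}(i)},\dots,h^{t-1}_{\Gamma_{t,H}(i)}\big)\in\mathbb R^w,
$$

where each $\psi_t$ is a ReLU network. Its $i$-th output consists of the first $d$ coordinates of $h_i^T$.

The only interaction between tokens is copying from fixed positions, which sparse attention can imitate.

## 4 Universal approximation

We first prove that Gatherformers are universal and transfer the result to Transformers. We then show that the resulting cost is optimal and extend the analysis to arbitrary masks. Every proof sketched here is given in full in the appendix.

### 4.1 Gatherformer

**Theorem 4.1 (Universal Approximation by Gatherformer).** For every integer $b$ with $2\le b\le n$, there is an address table with $2\lceil\log_bn\rceil$ layers and $O(b\log b)$ addresses such that Gatherformers with this table and register size $8d$ are universal. The table depends only on $n$ and $b$. For $b=2$, each token occurs $O(1)$ times as an address in each layer.

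*Proof sketch.* Consider a block of $k$ tokens. Round its $kd$ coordinates on $8kd$ shifted grids, and pack each rounded matrix into one number. Continuous rounding fails near a grid line, but each coordinate spoils at most one grid. If every token stores $8d$ of these numbers, then on every input at least three quarters of the tokens can decode the whole block.

In the first half of the network we merge blocks, $b$ at a time. Each token reads a sample of registers from each smaller block, decodes them, takes medians and encodes the merged block. We choose the samples so that any set containing at most $2/5$ of each old block misleads at most $1/8$ of the new block. The new encoding spoils at most another $1/4$. Since $1/8+1/4<2/5$, errors do not accumulate.

After the last merge, most tokens know $X$ and can evaluate the target. The second half splits the blocks again by the same rule, now storing the output. At the end each block has one token. At most $2/5$ of that block is wrong, so its token is right. See Appendix A. $\square$

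### 4.2 Transformer

**Lemma 4.2 (Simulation).** A Gatherformer with $T$ layers, $H$ addresses and register size $w$ is a uniform limit of Transformers of depth $T$ with $H$ heads and width $3+H+(H+1)w$. Any masks with $\Gamma_{t,a}(i)\in\mathcal N_t(i)$ for all $t,a,i$ may be used.

*Proof sketch.* Up to a term independent of $j$, head $a$ gives position $j$ the score $-\lambda(j-\Gamma_{t,a}(i))^2$. As $\lambda\to\infty$, it copies the addressed register. The token-wise network applies $\psi_t$ and loads the next addresses. See Appendix B. $\square$

**Theorem 4.3 (Universal Approximation by Sparse Transformer).** There are masks, depending only on $n$ and with $|\mathcal N_\ell(i)|=O(1)$, for which Transformers of width $O(d)$ and depth $2\lceil\log_2n\rceil$ with $O(1)$ heads are universal. Their attention cost is

$$
O(nd\log n).
$$

Moreover, for every even $L\ge2$, there is a universal Transformer architecture of depth at most $L$ and attention cost $O(Ld\,n^{1+5/L})$.

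*Proof.* Apply Lemma 4.2 to Theorem 4.1, with $\mathcal N_t(i)$ consisting of $i$ and its addresses. Each layer costs $O(nd\,b^2\log^2b)$. The first claim is the case $b=2$. For the second, take $b=\lceil n^{2/L}\rceil$ and use $b^2\log^2b=O(b^{5/2})$. $\square$

The theorem remains true if every $\mathrm{FC}$ must have a single hidden layer, since such networks are uniformly dense on compact sets (Leshno et al., 1993).

#### 4.2.1 Network size

The discontinuous construction of Alberti et al. (2023) pays for a small latent dimension with exponentially many feed-forward layers. Our encoding has only polynomial overhead.

**Theorem 4.4 (Network Size).** Let $f$ be a ReLU network of size $W$ that is $\Lambda$-Lipschitz on $\mathcal X$. The Transformers of Theorem 4.3 approximate $f$ within $\varepsilon$ using

$$
O(W)+(nd)^{O(1)}\log\big(2+(1+\Lambda)/\varepsilon\big)
$$

parameters.

The parameters are counted in Appendices A and B. The target is evaluated in only one layer, by a subnetwork that all tokens share.

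These are statements about real-valued networks. A register coordinate can carry more than $nd$ bits, and the token-wise networks grow with $n$. We therefore make no claim of near-linear total running time on finite-precision hardware. The constants are also large: the proof uses $1800$ heads when $b=2$.

### 4.3 Lower bounds for efficient Transformers

All our lower bounds use one target. Let $K=\lfloor n/2\rfloor$. In $[0,1]^d$, choose disjoint closed cubes $Q_1,\dots,Q_K$ and distinct points $a_0,\dots,a_K$ outside them. Let $\sigma_t:[-1,1]^d\to Q_t$ be an affine bijection.

For $t\in[K]$, choose a continuous function $\chi_t$ that is $1$ at $a_t$ and $0$ at the other chosen points. Choose a continuous map $\xi_t:[0,1]^d\to\mathbb R^d$ that equals $\sigma_t^{-1}$ on $Q_t$ and vanishes on the other cubes and at all chosen points. Define

$$
f^\star(X)_i=\operatorname{clip}_{[-1,1]}\Big(\sum_{t=1}^K\chi_t(x_i)\sum_{j=1}^n\xi_t(x_j)\Big).
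$$

This function is continuous and equivariant. It performs a lookup: a token at $a_t$ retrieves the coordinates of the token in $Q_t$.

We say that $\mathcal T$ *solves lookup* if $\sup_X\|f^\star(X)-\mathcal T(X)\|<1$. This is a weak requirement, since the zero function already has error $1$.

For disjoint sets $I=\{i_1,\dots,i_k\}$ and $J=\{j_1,\dots,j_k\}$ and for $u\in[-1,1]^{k\times d}$, let $X(u)$ have rows $x_{i_t}=a_t$ and $x_{j_t}=\sigma_t(u_t)$, with all other rows equal to $a_0$. Only the rows in $J$ depend on $u$.

**Lemma 4.5 (Cuts).** Let $\mathcal T$ solve lookup. If $\mathcal T(X(u))_I$ is determined by $\zeta(u)$ for a continuous map $\zeta$ into $\mathbb R^\nu$, then $\nu\ge kd$.

*Proof.* We have $f^\star(X(u))_I=u$. If $\nu<kd$, Theorem 2.5 gives $u$ with $\|u\|=1$ and $\zeta(u)=\zeta(-u)$. The common output is at distance less than $1$ from both $u$ and $-u$, which is impossible. $\square$

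For an undirected graph $G$ on $[n]$, let $\mathcal N_G(i)$ consist of $i$ and its neighbors. Let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$.

**Theorem 4.6 (Lower Bounds).** Every mixing network that solves lookup has the following properties.

1. If $\mathcal N_\ell(i)\subseteq\mathcal N_G(i)$ for all $\ell$ and $i$, then $R+mL|\partial S|\ge d|S|$ whenever $|S|\le n/2$.
2. If all masks are trivial, as in Sumformer, Linformer and Performer, then $R\ge\lfloor n/2\rfloor d$. Hence $\mathrm{cost}=\Omega(n^2d)$ at every depth and width.
3. For arbitrary masks, $m\ge d$ and
$$
\mathrm{cost}\ge nd\cdot\max\big\{\ln n,\;L\,(n/2)^{1/(L+1)}\big\}.
$$

*Proof.* For (1), take $I=S$ and any disjoint set $J$ of the same size. Let $\zeta$ list all summaries and the states $z_j^0,\dots,z_j^{L-1}$ for $j\in\partial S$. The inputs in $S$ are fixed. By induction over the layers, $\zeta$ determines every state in $S$, so Lemma 4.5 applies. Part (2) is the case where $G$ has no edges.

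For (3), first take $I=\{1\}$, $J=\{2\}$ and $\zeta=z_2^0$. This gives $m\ge d$.

Put $P=s_1\cdots s_L$ and $k=\lfloor R/d\rfloor+1$, and suppose that $k(P+1)\le n$. Choose any set $I$ of size $k$. Following the masks backward from $I$ reaches at most $kP$ input positions, including $I$ itself. Choose a set $J$ of size $k$ outside these positions. The summaries then determine the outputs in $I$, although $R<kd$. This contradicts Lemma 4.5. Hence

$$
n<k(P+1)\le2\,(1+R/d)\,s_1\cdots s_L.
$$

Taking logarithms and using $\ln x\le x-1$ gives $R/d+\sum_\ell s_\ell\ge\ln n$. The inequality of arithmetic and geometric means gives

$$
R/d+\sum_\ell s_\ell\ge(L+1)(n/2)^{1/(L+1)}-1\ge L\,(n/2)^{1/(L+1)}.
$$

Since $m\ge d$, the cost is at least $nd$ times the left-hand side. $\square$

The function $f^\star$ is itself a one-layer Sumformer with latent dimension $\lfloor n/2\rfloor d$. Thus (2) is exact for this target, and extra layers save nothing. Lemma 4.5 also applies to recurrent and state space models with continuous updates, with $\zeta$ listing all values passed across the middle of the sequence.

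Theorems 4.3 and 4.6 together give the following.

**Corollary 4.7 (Optimal Attention Cost).** The least attention cost at which mixing networks are universal is $\Theta(nd\log n)$, and softmax Transformers attain this order. The same holds if only equivariant targets are required.

Definition 2.4 charges each layer for the largest row of its mask. If rows are charged individually, we do not prove an $nd\log n$ lower bound. Linear cost is still impossible.

**Proposition 4.8.** For every integer $C$ and all $n$ sufficiently large in terms of $C$, every mixing network that solves lookup satisfies

$$
nR+m\sum_{\ell,i}|\mathcal N_\ell(i)|>Cnd.
$$

*Proof.* Suppose not. Since $m\ge d$, we have $L\le C$ and $m,R\le Cd$, and the masks have at most $Cn$ entries in total.

Split each state and each summary into at most $C$ pieces of dimension at most $d$. Form the dependency graph whose vertices are these pieces, the input rows and the output rows. It has depth at most $2C+2$ and $O(C^3n)$ edges.

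Take a set $J$ of $k$ inputs among the first $K$ positions and a set $I$ of $k$ outputs among the last $K$. If some vertices meet all paths from $J$ to $I$, their values determine $\mathcal T(X(u))_I$. By Lemma 4.5, there are at least $k$ such vertices. By Menger's theorem, the graph is a $K$-superconcentrator. For large $n$ this contradicts Theorem 2.7. $\square$

### 4.4 Arbitrary attention masks

In practice a single mask is often chosen in advance and used in every layer. The *vertex expansion* of a connected graph $G$ on $[n]$ is

$$
\alpha=\min_{1\le|S|\le n/2}\frac{|\partial S|}{|S|}.
$$

It always satisfies $2/n\le\alpha\le2$.

**Theorem 4.9 (Universal Approximation with a Given Mask).** Consider Transformers that use the mask $\mathcal N_G$ in every layer.

1. Universality requires $mL\ge d/\alpha$.
2. Width $O(d\log^2n)$ and depth $O(\alpha^{-1}\log^2n)$ suffice for universality.

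*Proof sketch.* Part (1) is Theorem 4.6(1) with $R=0$. For (2), regard the registers requested in one Gatherformer layer as packets. They can be delivered along the edges of $G$ in $O(\alpha^{-1}\log n)$ steps, with $O(\log n)$ packets at any vertex at any time. Each step becomes one attention layer. See Appendix C. $\square$

For example, a sliding window of radius $t$ with $g\ge1$ global tokens connects all positions in two layers. Yet its expansion is $O((t+g)/n)$. Its mask has order $n(t+g)$ entries, so universality takes $\Omega(n^2d)$ attention operations. A bounded-degree expander has logarithmic diameter, but it is universal at cost $nd\,(\log n)^{O(1)}$.

## 5 Conclusion

Uniform universality and near-linear attention are compatible. The optimal attention cost is $\Theta(nd\log n)$, and a sparse Transformer of width $O(d)$ attains it. Attention through a common summary needs quadratic cost at every depth, which settles the trade-off raised by Alberti et al. (2023) for continuous networks. For a given sparse mask, the deciding quantity is its vertex expansion.

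Our construction uses positional encodings, bidirectional masks and high numerical precision, and we have not studied whether training finds it. Two quantitative questions remain. One is the exact cost when mask rows are charged individually, which lies between $\omega(nd)$ and $O(nd\log n)$. The other is whether the logarithmic gap in Theorem 4.9 can be narrowed.

## A Proof of the universal approximation result for Gatherformer

We need a redundant encoding of a block and a fixed way of sampling from it.

**Lemma A.1 (Encoding).** Let $k\ge1$ and $M=2^\mu$ with $\mu\ge1$ an integer. There are ReLU networks

$$
E_1,\dots,E_k:\mathbb R^{k\times d}\to\mathbb R^{8d},\qquad \mathrm{Dec}:\mathbb R^{8d}\to\mathbb R^{k\times d},
$$

each of size $(2kd)^{O(1)}\mu$, with the following property. For every $Y\in[0,1]^{k\times d}$, all but at most $k/4$ indices $r$ satisfy

$$
\|\mathrm{Dec}(E_r(\hat Y))-Y\|\le\frac1M\qquad\text{for all }\hat Y\text{ with }\|\hat Y-Y\|\le\frac1{32kdM}.
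$$

The exceptional indices depend on $Y$ but not on $\hat Y$. This matters because different tokens will hold different estimates.

*Proof.* We first recall bit extraction. Let $0<\gamma<1$, and let $x\in[0,2^N)$ have fractional part at most $1-\gamma$. Put $v=(x-2^{N-1})/\gamma$. The leading bit of the $N$-bit integer $\lfloor x\rfloor$ is $(v+1)_+-v_+$. Subtract $2^{N-1}$ times this bit from $x$ and repeat. This gives all $N$ bits with a network of size $O(N)$.

List the entries of $Y$ as $y_1,\dots,y_{kd}$. Put $Q=8kd$ and

$$
t_{qj}=My_j+q/Q\in[0,M+1),\qquad q=0,\dots,Q-1.
$$

Call a shift $q$ *safe* if every $t_{qj}$ has distance at least $1/(2Q)$ from $\mathbb Z$. For fixed $j$, the numbers $t_{qj}$ are spaced by $1/Q$ modulo $1$, so at most one violates this condition. Thus at most $kd$ shifts are unsafe.

Define the network $c_q$ as follows. It applies bit extraction, with $N=\mu+1$ and $\gamma=1/(4Q)$, to each number $M\hat y_j+q/Q$. It then combines the resulting values as digits in base $2M$.

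Suppose that $q$ is safe and $\|\hat Y-Y\|\le1/(4QM)$. Then $M\hat y_j+q/Q$ has the same integer part as $t_{qj}$ and has distance at least $\gamma$ from $\mathbb Z$. Therefore

$$
c_q(\hat Y)=\sum_{j=1}^{kd}(2M)^{j-1}\lfloor t_{qj}\rfloor.
$$

A second bit extraction, with $N=kd(\mu+1)$, recovers the digits of this integer. They satisfy $|\lfloor t_{qj}\rfloor/M-y_j|<1/M$.

Divide the $Q$ shifts into $k$ groups of size $8d$, and let $E_r$ list the values $c_q$ of group $r$. The network $\mathrm{Dec}$ applies the second extraction to each of its $8d$ inputs, divides the digits by $M$ and takes the median of the resulting matrices.

The claimed inequality holds whenever more than half of the shifts in group $r$ are safe. Every other group contains at least $4d$ unsafe shifts, so there are at most $k/4$ such groups. The size bound follows from the sizes of the extraction and median networks. $\square$

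**Lemma A.2 (Sampling).** Let $U,V$ be finite nonempty sets, let $0<\beta<1$, and let $D$ be an integer with

$$
D\ge50\Big(\frac{|U|}{\beta|V|}+\ln\frac e\beta\Big).
$$

There are maps $\Gamma_1,\dots,\Gamma_D:V\to U$, with fibers of size at most $\lceil|V|/|U|\rceil$, that have the following property. For every $S\subseteq U$ with $|S|\le\frac25|U|$, at most $\beta|V|$ elements $v$ satisfy $\Gamma_a(v)\in S$ for at least $D/2$ indices $a$.

*Proof.* Independently for each $a$, choose a uniformly random injection from $V$ into $U\times[\lceil|V|/|U|\rceil]$, and let $\Gamma_a$ be its first coordinate. This gives the bound on the fibers.

Put $t=\lfloor\beta|V|\rfloor+1$. Fix $S$ and a set $A\subseteq V$ of size $t$. The number of pairs $(a,v)\in[D]\times A$ with $\Gamma_a(v)\in S$ counts marked items in $D$ independent samples of size $t$. Each sample is drawn without replacement from a population whose marked fraction is at most $2/5$.

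Sampling without replacement has a moment generating function no larger than sampling with replacement (Hoeffding, 1963, Theorem 4). Hoeffding's bound therefore applies, and the count reaches $Dt/2$ with probability at most $e^{-2Dt/100}$.

A union bound over $S$ and $A$, together with $t>\beta|V|$, bounds the failure probability by

$$
2^{|U|}\binom{|V|}{t}e^{-Dt/50}
<\exp\Big(t\Big[\frac{|U|}{\beta|V|}+\ln\frac e\beta-\frac D{50}\Big]\Big)\le1.\qquad\square
$$

We will describe the computation of each token separately. Separate networks for $j=1,\dots,n$ can be combined into one that also receives the index $i$. Indeed, $\delta=(1-|i-j|)_+$ indicates whether $i=j$, and for $|v|\le A$ we have

$$
\delta v=(v+A\delta-A)_+-(-v+A\delta-A)_+. \tag{A.1}
$$

We gate the outputs of the $j$-th network in this way and sum over $j$. A suitable bound $A$ exists because the inputs that occur form a compact set.

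*Proof of Theorem 4.1.*

**Normalization.** ReLU networks are Lipschitz, and they are uniformly dense in the continuous functions on $\mathcal X$ (Leshno et al., 1993). We may therefore assume that $f$ is a ReLU network of size $W$ that is $\Lambda$-Lipschitz on $\mathcal X$, with $\Lambda\ge1$. The function

$$
g(X)=\frac12+\frac{f(X)-f(0)}{2\Lambda}
$$

maps $\mathcal X$ into itself and is $1$-Lipschitz.

**Blocks.** Let $p=\lceil\log_bn\rceil$ and $\mathcal P_p=\{[n]\}$. Obtain the partition $\mathcal P_{\ell-1}$ from $\mathcal P_\ell$ by dividing each block $B$ into $\min\{b,|B|\}$ intervals whose sizes differ by at most one. We call them the *children* of $B$. Every child has size at least $|B|/(2b)$, and $\mathcal P_0$ consists of singletons.

For $t=0,\dots,2p$, put

$$
\mathcal B_t=\mathcal P_{\min\{t,\,2p-t\}},\qquad
Y^t=\begin{cases}X,&t\le p,\\ g(X),&t>p.\end{cases}
$$

**Addresses.** For $1\le t\le p$, each block $B\in\mathcal B_t$ and each child $B'$ of $B$, apply Lemma A.2 with

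$$
U=B',\qquad V=B,\qquad \beta=\frac{|B'|}{8|B|},\qquad D=D_\uparrow:=\lceil50(9+\ln(16b))\rceil.
$$

For $t>p$ and each block $B\in\mathcal B_t$ with parent $A\in\mathcal B_{t-1}$, apply it with

$$
U=A,\qquad V=B,\qquad \beta=\frac18,\qquad D=D_\downarrow:=50(16b+4).
$$

The addresses of a token are its images under these maps. We pad the list with its own index to length $H=\max\{bD_\uparrow,D_\downarrow\}=O(b\log b)$. The table depends only on $n$ and $b$. For $b=2$, the fiber bounds show that each token is addressed $O(1)$ times per layer.

**Resolutions.** Let $M_{2p}$ be the least power of two that is at least $\max\{2,4\Lambda/\varepsilon\}$. Working backward, let $M_{t-1}$ be the least power of two that is at least $32ndM_t$.

For $t\ge1$ and $B\in\mathcal B_t$, apply Lemma A.1 with $k=|B|$ and $M=M_t$. Denote the decoder by $\mathrm{Dec}_{t,B}$, and assign the $|B|$ encoders to the tokens $i\in B$, writing them as $E_{t,i}$. Let $\mathrm{Dec}_{0,\{i\}}$ be the projection onto the first $d$ coordinates.

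**Update.** In layer $t$, a token $i\in B\in\mathcal B_t$ forms an estimate $\hat Y$ of $Y^t_B$.

- If $t\le p$, it treats each child $B'$ separately. It applies $\mathrm{Dec}_{t-1,B'}$ to its samples from $B'$ and takes their median. It then stacks these matrices.
- If $t>p$, it applies $\mathrm{Dec}_{t-1,A}$ to its samples from the parent $A$ and takes their median. When $t=p+1$, it clips the entries to $[0,1]$ and applies $g$. It then keeps the rows in $B$.

In both cases it sets $h_i^t=E_{t,i}(\hat Y)$.

**Correctness.** Fix $X\in\mathcal X$. Call a token $i\in B\in\mathcal B_t$ *right at time $t$* if

$$
\|\mathrm{Dec}_{t,B}(h_i^t)-Y_B^t\|\le1/M_t,
$$

and *wrong* otherwise. We claim that every $B\in\mathcal B_t$ has at most $\frac25|B|$ wrong tokens. At time $0$ there are none.

Assume the claim at time $t-1$, and let $B\in\mathcal B_t$. Call $i\in B$ *misled* if, in some block from which it samples, at least half of its samples are wrong.

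If $t\le p$, Lemma A.2 shows that a child $B'$ misleads at most $|B'|/8$ tokens. Summing over the children gives at most $|B|/8$ misled tokens. If $t>p$, the lemma gives the same bound directly.

For a token that is not misled, every median has error at most $1/M_{t-1}$. Stacking, restricting to rows, clipping and applying $g$ do not increase the error. Its estimate therefore satisfies

$$
\|\hat Y-Y_B^t\|\le\frac1{M_{t-1}}\le\frac1{32|B|dM_t}.
$$

By Lemma A.1, applied to $Y^t_B$, all but at most $|B|/4$ of these tokens are right. So $B$ has at most $|B|/8+|B|/4<\frac25|B|$ wrong tokens, which proves the claim.

At time $2p$ all blocks are singletons, so every token is right. In the last layer, we follow the encoder by $\mathrm{Dec}_{2p,\{i\}}$ and by the affine map $y\mapsto2\Lambda(y-\frac12)+f(0)_i$. We write the result into the first $d$ coordinates of the register. For every $X$, the output error is at most $2\Lambda/M_{2p}<\varepsilon$.

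**Size.** We have $\log M_0=O\big(p\log(nd)+\log(2+\Lambda/\varepsilon)\big)$. Apart from $g$, the computation of each token has size $(nd)^{O(1)}\log M_0$.

The network $g$ occurs only in layer $p+1$. There, all tokens use the same decoder and the same number of samples. The computation up to and including $g$ is therefore one shared subnetwork. Combining the remaining parts by (A.1), the networks $\psi_1,\dots,\psi_{2p}$ have total size

$$
O(W)+(nd)^{O(1)}\log(2+\Lambda/\varepsilon). \tag{A.2}
$$

$\square$

## B Proofs of the universal approximation results for Transformer

*Proof of Lemma 4.2.* We first describe an ideal computation. Before block $t$, token $i$ has the state

$$
\big(1,\;i,\;i^2,\;\Gamma_{t,1}(i),\dots,\Gamma_{t,H}(i);\;\;h_i^{t-1};\;\;0_{Hw}\big).
$$

The embedding produces this state for $t=1$. We regard the last $Hw$ coordinates as $H$ empty slots.

Let $\mathrm{Att}_\infty$ be the linear map that copies the register of token $\Gamma_{t,a}(i)$ into slot $a$ of token $i$ and is zero in all other coordinates. Row $i$ of $Z+\mathrm{Att}_\infty(Z)$ then contains $h_i^{t-1}$ and all arguments of $\psi_t$. Let $\mathrm{FC}$ return

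$$
\big(0,0,0,\;(\Gamma_{t+1,a}(i)-\Gamma_{t,a}(i))_{a\in[H]};\;\;h_i^t-h_i^{t-1};\;\;0_{Hw}\big),
$$

where $\Gamma_{T+1,a}=\Gamma_{T,a}$. This is a ReLU network, since any table $i\mapsto c_i$ is computed by $\sum_jc_j(1-|i-j|)_+$. The ideal block maps the state for $t$ to the state for $t+1$. The read-out selects the first $d$ register coordinates.

For the actual attention layer $\mathrm{Att}_\lambda$, let head $a$ use the query $\lambda(2\Gamma_{t,a}(i),-1)$, the key $(j,j^2)$ and the value $h_j^{t-1}$. All three are linear functions of the state. Pad them with zeros to the common dimension $m'=\max\{2,w\}$, and let $W_O$ write the result into slot $a$. On ideal states the score is

$$
\lambda\big(\Gamma_{t,a}(i)^2-(j-\Gamma_{t,a}(i))^2\big).
$$

The addressed position therefore beats every other position by at least $\lambda$.

The ideal inputs of block $t$ form a compact set. On a small compact neighborhood of this set, independent of $\lambda$, the margin is still at least $\lambda/2$. Hence $\mathrm{Att}_\lambda\to\mathrm{Att}_\infty$ uniformly on that neighborhood as $\lambda\to\infty$.

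Since $\mathrm{FC}$ is Lipschitz, the actual block converges uniformly there to the ideal block, which is itself Lipschitz. By induction over $t$, the actual states converge to the ideal states uniformly in $X$. $\square$

*Proof of Theorem 4.4.* Use (A.2) with Lipschitz bound $1+\Lambda$ and accuracy $\varepsilon/2$. The simulation uses each $\psi_t$ once. Its address tables, positional encodings and attention matrices add $(nd)^{O(1)}$ parameters. Increasing $\lambda$ brings the simulation error below $\varepsilon/2$ without changing the number of parameters. $\square$

## C Proof of the universal approximation result for arbitrary masks

The next lemma uses the standard flow methods credited in Section 1.2. We include a proof because we need short paths and small vertex loads simultaneously, without a bound on the degree.

**Lemma C.1 (Routing).** Let $G$ have vertex expansion $\alpha>0$, and put $\tau=\alpha^{-1}\log n$. Consider packets with given sources and destinations, such that each vertex occurs at most $\kappa$ times in these roles. In one step, each packet may stay or cross one edge. Then all packets can be delivered in $O(\tau)$ steps, with $O(\kappa+\log n)$ packets at any vertex at any time.

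*Proof.* For vertex weights $\omega$, let the weight of a walk be the sum of the weights of its vertices, counted with multiplicity. We first prove the following claim.

*For every probability vector $\omega$ on $[n]$, there are a vertex $c$ and walks $P_v$ from each $v$ to $c$ such that every walk has $O(\tau)$ vertices and their weights sum to $O(\tau)$.*

It suffices to prove this after adding $1/n$ to every weight. We may thus assume that $\omega_v\ge1/n$ and $\sum_v\omega_v=2$. Give each edge $uv$ the length $\omega_u+\omega_v$, and let $\rho$ be the resulting path metric.

**Finding a core.** Let $\varphi$ be $1$-Lipschitz for $\rho$, with median $\theta$. Put

$$
B_y=\{v:|\varphi(v)-y|\le\omega_v\},\qquad A_y=\{v:\varphi(v)-\omega_v>y\}.
$$

The Lipschitz condition gives $\partial A_y\subseteq B_y$. For $y>\theta$ we have $|A_y|\le n/2$, so

$$
|\{v:\varphi(v)>y\}|\le|A_y|+|B_y|\le(1+1/\alpha)|B_y|.
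$$

Integrate over $y>\theta$ and argue symmetrically for $y<\theta$. Since $\int_{\mathbb R}|B_y|\,dy=4$ and $\alpha\le2$, we obtain

$$
\sum_v|\varphi(v)-\theta|\le12/\alpha.
$$

Theorem 2.6 now gives $\sum_{u,v}\rho(u,v)=O(n\tau)$. Hence some vertex $c$ satisfies $\sum_v\rho(c,v)=O(\tau)$.

Call the $\lceil n/2\rceil$ vertices closest to $c$ the *core*. Each has distance $O(\tau/n)$ from $c$. Also $\omega_c\le\min_{v\ne c}\rho(c,v)=O(\tau/n)$. A shortest path from a core vertex to $c$ therefore has weight $O(\tau/n)$. Since all weights are at least $1/n$, it has $O(\tau)$ vertices.

**Reaching the core.** Let $S_1$ be the complement of the core, and give each $v\in S_1$ the budget $\omega_v$. In round $t$, let the *frontier* $F_t$ consist of the vertices of $S_t$ with a neighbor outside $S_t$. Since $\partial(S_t\setminus F_t)\subseteq F_t$ and $|S_t|\le n/2$, we have

$$
|F_t|\ge\frac{\alpha}{1+\alpha}|S_t|\ge\frac\alpha3|S_t|.
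$$

Let $\delta_t$ be the median remaining budget in $F_t$. Lower all budgets in $F_t$ by $\delta_t$, stopping at zero. Obtain $S_{t+1}$ by removing the vertices whose budget is now zero.

At least half of $F_t$ is removed, so $|S_{t+1}|\le(1-\alpha/6)|S_t|$. The process therefore ends after $O(\tau)$ rounds. At least half of $F_t$ loses the full amount $\delta_t$, so $\sum_t\delta_t|F_t|\le4$.

When a vertex first enters the frontier, link it to a neighbor outside the current set. Suppose that $v$ enters in round $t'$ and is removed in round $t$. Then $\omega_v\le\delta_{t'}+\dots+\delta_t$. Its linked neighbor is in the core or was removed before round $t'$.

Following the links from $v$ thus reaches the core in at most $t$ steps. The vertices before the core have total weight at most $\delta_1+\dots+\delta_t$. Summed over all $v\in S_1$, these weights are at most

$$
\sum_t\delta_t|S_t|\le\frac3\alpha\sum_t\delta_t|F_t|\le\frac{12}\alpha.
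$$

Continuing each walk along a shortest path to $c$ proves the claim.

**Scheduling.** For a packet from $u$ to $v$, follow $P_u$ and then $P_v$ backward. Define the *load* of a vertex as its total number of visits by these walks.

By the claim, there is an absolute constant $C$ such that, for every probability vector $\omega$, some system of walks with at most $C\tau$ vertices each satisfies

$$
\sum_v\omega_v\,\mathrm{load}(v)\le C\kappa\tau.
$$

There are finitely many systems with this length bound. By the minimax theorem, some distribution over them gives every vertex an expected load of at most $C\kappa\tau$.

Let each packet independently draw a walk from its marginal distribution and a uniform starting time in $\{1,\dots,\lceil\tau\rceil\}$. From that time on it follows its walk without stopping. All packets arrive within $O(\tau)$ steps.

For a fixed vertex and time, the number of traveling packets there is a sum of independent indicators with mean at most $C\kappa$. By the Chernoff bound, it exceeds $y\ge6C\kappa$ with probability at most $2^{-y}$.

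There are $O(n\tau)=O(n^2\log n)$ pairs of a vertex and a time. With positive probability, all these counts are therefore $O(\kappa+\log n)$. Packets waiting at their sources or destinations add at most $\kappa$ per vertex. $\square$

*Proof of Theorem 4.9.* For (1), a universal class contains a model that solves lookup. Apply Theorem 4.6(1) with $R=0$ and a set $S$ attaining $\alpha$.

For (2), take a Gatherformer from Theorem 4.1 with $b=2$. In layer $t$, create a packet for each pair $(i,a)$. Its source is $\Gamma_{t,a}(i)$, its destination is $i$, and it contains the register of its source. Every vertex occurs $O(1)$ times as a source or destination. Lemma C.1 gives a schedule that does not depend on the input.

Build a new Gatherformer whose registers have $O(\log n)$ slots of size $8d$, with the original register initially in the first slot. Each step of the schedule becomes one layer. In that layer, a token addresses itself and the $O(\log n)$ neighbors from which packets arrive. It copies the packets it now holds into its slots. For each token this is a fixed linear map, and (A.1) combines these maps into one ReLU network. After delivery, one more layer applies $\psi_t$ and writes the result into the first slot.

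The new Gatherformer computes the same function. It has $O(\alpha^{-1}\log^2n)$ layers, register size $O(d\log n)$ and $O(\log n)$ addresses, all lying in $\mathcal N_G(i)$. Lemma 4.2 approximates it uniformly by Transformers with mask $\mathcal N_G$, the same depth and width $O(d\log^2n)$. $\square$
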